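# Adaptive observers with estimates that satisfy parametric constraints at all times

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an adaptive observer can keep its parameter estimate feasible at all times and still fit the recent data, to any prescribed accuracy, after a uniform settling time. The observer may have any order but must depend continuously on the data. We consider structurally identifiable analytic systems in observer form, with a known additive input, a compact semianalytic feasible set, and signals with bounded derivatives. Such observers exist if and only if the feasible set and all sets of indistinguishable feasible parameters are contractible. No persistency of excitation is assumed. For a first-order system with $m$ linear parameters and a regressor ranging over a ball, the condition is convexity. If the feasible set of this system is only connected, then $(m+1)(m+2)/2$ parallel feasible estimates suffice, and $\lfloor (m+1)^2/4\rfloor$ can be necessary. The results are applied to a neuron model.

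**Keywords:** Adaptive observers, non-convex constraints, nonlinear parametrization, topological obstructions.

## 1. Introduction

A convex constraint on unknown parameters is usually enforced by projection (Krstić et al., 1995). Finite unions of convex sets are treated by running one estimator per set and switching (Middleton et al., 1988), and general compact sets by sampling and switching (Chong et al., 2015). Tyukin, Rogachev and Nijmeijer (2014), extending Tyukin et al. (2013), gave an observer without switching for nonlinearly parameterized systems with an arbitrary Lipschitz constraint $\pi(\theta,\lambda)=0$.

Read literally, their problem statement bounds the violation of the constraint at every instant. Their theorem bounds it in the limit, and the convergence is non-uniform. One may therefore ask whether an observer without switching can be feasible throughout and also have a settling time. Consider

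$$\dot y=u^T\theta+v, \tag{1}$$

where $y,u,v$ are measured and $\theta$ lies on the upper unit semicircle. Let $u=\mathrm{col}(\tau\sin t,1)$, $y\equiv0$ and $\theta=\mathrm{col}(\pm1,0)$. The two parameters produce the same data for $\tau=0$, and an accurate observer separates them by some time $T$ for $\tau=1$. Suppose that the estimate at time $T$ is feasible and continuous in $\tau$. Then for one of the two parameters and some $\tau$ it equals $\mathrm{col}(0,1)$, which contradicts the data. The semicircle itself is contractible. The difficulty is that the constraint disconnects a set of indistinguishable parameters.

We show that, for analytic and structurally identifiable systems with a known additive input, the only obstruction is non-contractibility of such a set or of the feasible set (Theorem 1). For first-order systems in which an input can switch the nonlinearity off, it is enough to check connectedness (Theorem 2). For (1), convexity is necessary for every continuous design, and we find the exact worst-case cost of non-convexity for connected sets (Theorem 3). We also determine, within a factor of about two, how many parallel estimates overcome the obstruction in (1) (Theorem 4). We know of no earlier necessary and sufficient condition for this problem.

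Several ideas are borrowed. That global stabilization requires a contractible state space is classical (see Bhat and Bernstein, 2000). The closest results concern continuous near-best approximation from a fixed set in a fixed norm (Kainen et al., 2000; Tsar'kov, 2016; Alimov et al., 2023). In our problem the norm is generated by the signal, varies with it, and may degenerate. Approximation theorems for maps with contractible values (Haver, 1978; Ancel, 1985; Górniewicz et al., 1991) restrict the dimension of the domain or require it to be an absolute neighbourhood retract. Neither property is given for our space of signals, so we adapt Haver's method and combine it with the Łojasiewicz inequality. Connectedness of sections is known to force trivial topology in other settings (Brown, 1987; Basu et al., 2013). Covering lemmas were used to bound the size of lists of estimates by Dixon et al. (2023).

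Section 2 states the problem and Section 3 describes the observer. Section 4 contains the results, Section 5 treats the neuron model, and Section 6 concludes. A selection lemma is proved in the Appendix.

## 2. Problem Formulation

Consider the systems

$$\dot x=Ax+F(w,p)+Bv+\xi(t),\qquad y=x_1,\qquad A=\begin{pmatrix}0&I_{n-1}\\0&0\end{pmatrix}. \tag{2}$$

Here $w=\mathrm{col}(y,u)$ takes values in a compact convex set $W$. The inputs $u$ and $v$ are known and continuous, $v$ is scalar, and $\xi$ is continuous with $\|\xi(t)\|\le\Delta_\xi$. The vector $B=\mathrm{col}(1,\mathbf b)$, $\mathbf b=\mathrm{col}(b_1,\dots,b_{n-1})$, is such that $b(s)=s^{n-1}+b_1s^{n-2}+\dots+b_{n-1}$ is Hurwitz. The unknown $p$ belongs to the *feasible set*

$$K=\{p\in\Omega:\ \pi(p)=0\},$$

where $\Omega\subset\mathbb R^d$ is a compact box. With $p=(\lambda,\theta)$ and $F=\Psi\theta+g$, this is the form studied by Tyukin et al. (2014). Explicit time dependence is carried by $u$, and we have singled out an additive input $v$.

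For $Jw=(w,\dot w,\dots,w^{(n-1)})$ put

$$H(Jw,p)=\sum_{i=1}^n\frac{d^{\,n-i}}{dt^{\,n-i}}F_i(w,p).$$

This is the term through which $p$ enters the input–output equation of (2).

**Assumption 1.** $F$ is real analytic near $W\times\Omega$, and $K$ is nonempty, compact and semianalytic.

For example, $K$ may be a finite union of sets given by finitely many non-strict analytic inequalities.

**Assumption 2.** There is a smooth $w^*:\mathbb R\to W$ such that, for $p,p'\in K$, the identity $H(Jw^*(t),p)=H(Jw^*(t),p')$ on $[0,1]$ implies $p=p'$.

This is structural identifiability. The signal $w^*$ need never be applied.

Let $\mathcal W_D$ be the class of $C^n$ signals $w:\mathbb R\to W$ for which $w,\dot w,\dots,w^{(n)}$ are $D$-Lipschitz. Let $\mathcal P_{D,L}$ consist of its members that have a period in $(0,L]$. Both classes are shift-invariant and compact for $C^n$ convergence on bounded intervals.

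Let $G=(-\mathbf b\ \ I_{n-1})$ and $\tilde C=\mathrm{col}(1,0,\dots,0)\in\mathbb R^{n-1}$. Let $\Lambda$ be the companion matrix with first column $-\mathbf b$ and ones on the superdiagonal. In the coordinates $y$ and $z=Gx$, system (2) reads

$$\dot y=\tilde C^Tz+b_1y+F_1+v+\xi_1,\qquad \dot z=\Lambda z+\Lambda\mathbf b\,y+GF+G\xi. \tag{3}$$

For $n=1$ the terms involving $z$ and $\mathbf b$ are absent. Define

$$\begin{aligned}
\Phi(t,w,p)&=F_1(w(t),p)+\int_{-\infty}^t\tilde C^Te^{\Lambda(t-s)}GF(w(s),p)\,ds,\\
\bar v(t,w,p)&=\dot y(t)-b_1y(t)-\int_{-\infty}^t\tilde C^Te^{\Lambda(t-s)}\Lambda\mathbf b\,y(s)\,ds-\Phi(t,w,p).
\end{aligned}$$

By (3), every pair $(w,p)\in\mathcal W_D\times K$ is realized by a solution with $\xi=0$ and $v=\bar v$, whose state has a bound independent of $w$, $p$ and $D$. We call this solution the *steady regime* $(w,p)$. Any solution on $t\ge0$ with the same $w$ and $p$ satisfies

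$$|v(t)-\bar v(t,w,p)|\le c_1\big(e^{-c_2t}(1+\|x(0)\|)+\Delta_\xi\big) \tag{4}$$

with fixed constants $c_1,c_2>0$.

Let $\eta(t,w,p,p')=\Phi(t,w,p')-\Phi(t,w,p)$. Up to an exponentially decaying term, this is the function $\eta$ of Tyukin et al. (2014). Since $\tilde C^T(sI-\Lambda)^{-1}=(s^{n-2},\dots,1)/b(s)$, we have $b(d/dt)\Phi=H(Jw,p)$. Moreover, a solution of $b(d/dt)\eta=0$ that is bounded on $(-\infty,0]$ vanishes. The set of *indistinguishable feasible parameters* therefore has two descriptions:

$$\begin{aligned}
\mathcal E(w,p)&=\{p'\in K:\ \eta(t,w,p,p')=0\ \ \forall\,t\le0\}\\
&=\{p'\in K:\ H(Jw(t),p')=H(Jw(t),p)\ \ \forall\,t\le0\}.
\end{aligned} \tag{5}$$

The *misfit* of $p'$ on an interval $I$ is $\mu_I(w,p,p')=\max_{t\in I}|\eta(t,w,p,p')|$.

**Definition 1.** A *continuous observer* assigns an estimate $\hat p(t)\in\mathbb R^d$ to each record $(w,v)|_{[0,t]}$ of (2). The value $\hat p(0)$ is fixed, and $\hat p(t)$ is jointly continuous in $t$ and in the record, for uniform convergence on bounded intervals. The observer is *feasible* if $\hat p(t)\in K$ for all records and all $t\ge0$.

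This covers every forward complete observer $\dot q=f(t,w,v,q)$, $q(0)=q_0$, $\hat p=h(q)$, with $f,h$ continuous and $f$ locally Lipschitz in $q$. It also covers gradient laws with projection onto a convex set.

**Definition 2.** A feasible observer is *$(\varepsilon,L)$-accurate* on a class $\mathcal V$ if for every $x_{\max}$ there are $T\ge L$ and $\Delta>0$ such that

$$\mu_{[t-L,t]}(w,p,\hat p(t))\le\varepsilon\qquad\forall\,t\ge T \tag{6}$$

for all solutions with $p\in K$, $w\in\mathcal V$, $\|x(0)\|\le x_{\max}$ and $\Delta_\xi\le\Delta$.

The problem is to decide when feasible continuous observers of every accuracy exist. Requirement (6) involves no excitation. If $\eta$ is weakly nonlinearly persistently exciting in the sense of Tyukin et al. (2014), so that $\mu_{[t-L,t]}(w,p,p')\ge\beta(\mathrm{dist}(p',\mathcal E))$ with $\beta\in\mathcal K_\infty$, then (6) gives $\mathrm{dist}(\hat p(t),\mathcal E)\le\beta^{-1}(\varepsilon)$.

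## 3. Observer Definition

Whenever the problem is solvable, it will be solved by

$$\begin{aligned}
\dot q_k&=-kq_k+\mathrm{col}(w,v),\qquad q_k(0)=0,\qquad k=1,\dots,N,\\
\hat p&=r\big(P(q_1,\dots,q_N)\big).
\end{aligned} \tag{7}$$

Here $P$ is a polynomial map and $r:\mathbb R^d\to K$ is a retraction, that is, a continuous map fixing $K$ pointwise. Linear filters followed by a polynomial are the fading-memory approximators of Boyd and Chua (1985). The main task is to show that there is a continuous operator for them to approximate.

A state estimate is $\hat x=\mathrm{col}(y,\hat z+\mathbf b y)$, where $\dot{\hat z}=\Lambda\hat z+\Lambda\mathbf b y+GF(w,\hat p)$. By (3), its asymptotic error is at most a constant times $\limsup_{t\to\infty}\|\hat p(t)-p\|+\Delta_\xi$. From now on we consider only $\hat p$.

## 4. Main Results

We write $\mathcal N_\delta(\cdot)$ for an open $\delta$-neighbourhood and use three standard facts.

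- **F1** (Frisch, 1967). The common zero set in $\Omega$ of any family of functions analytic near $\Omega$ is the common zero set of finitely many of them. In particular, the sets (5) are compact and semianalytic.
- **F2** (Łojasiewicz, 1964). A pair $E\subset K$ of compact semianalytic sets can be triangulated. Hence $E$ is a retract of a neighbourhood in $\mathbb R^d$. If $E$ is contractible, then it is a retract of $\mathbb R^d$ and has arbitrarily small contractible open neighbourhoods in $K$.
- **F3** (Łojasiewicz inequality; Bierstone and Milman, 1988). If $g$ is analytic near $K$ and $E=K\cap g^{-1}(0)\ne\emptyset$, then $|g|\ge c\,\mathrm{dist}(\cdot,E)^k$ on $K$ for some $c,k>0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(a) Feasible continuous observers that are $(\varepsilon,L)$-accurate on $\mathcal W_D$ exist for all $\varepsilon,L,D>0$ if and only if $K$ and all the sets $\mathcal E(w,p)$, with $p\in K$ and $w\in\bigcup_D\mathcal W_D$, are contractible.*

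*(b) The same equivalence holds for accuracy on $\mathcal P_{D,L}$, with the condition on $\mathcal E(w,p)$ imposed for periodic $w$ only.*

*In both cases the observers can be taken in the form (7).*

*Proof of Theorem 1. Necessity.* Let $E$ be $K$ or one of the sets (5). By F2, choose $\delta>0$ such that $\mathcal N_\delta(E)\subset\mathbb R^d$ retracts onto $E$. It suffices to find a continuous map

$$h:[0,1]\times E\to\mathcal N_\delta(E),\qquad h(0,\cdot)=\mathrm{const},\qquad \|h(1,p)-p\|<\delta. \tag{8}$$

Indeed, following $h$ by the segment from $h(1,p)$ to $p$ and applying the retraction contracts $E$. We use steady regimes only.

*Periodic signals.* Let $E=\mathcal E(w,p_0)$, where $w$ has period $L_0$, and let $L\ge L_0+3$ be a multiple of $L_0$. Using a smooth cut-off and the convexity of $W$, construct an $L$-periodic signal $w^1$ that equals $w$ on $[0,L_0]$ and $w^*(\cdot-L_0-1)$ on $[L_0+1,L_0+2]$. The signals $w^\tau=(1-\tau)w+\tau w^1$, $\tau\in[0,1]$, lie in one class $\mathcal P_{D,L}$. Their misfit is the same on all windows of length $L$.

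Suppose that $p\in E$, $p'\in K$ and $\mu_{[0,L]}(w^\tau,p,p')=0$. Then the values of $H$ at $p$ and $p'$ agree over a full period of $w$, so $p'\in E$. If $\tau=1$, then also $p'=p$ by Assumption 2. By compactness there is $\varepsilon>0$ such that $\mu_{[0,L]}(w^\tau,p,p')\le\varepsilon$ implies $p'\in\mathcal N_\delta(E)$ and, for $\tau=1$, $\|p'-p\|<\delta$.

Take an $(\varepsilon,L)$-accurate observer, and let $h(\tau,p)$ be its estimate at time $T$ in the steady regime $(w^\tau,p)$. For $\tau=0$ the record does not depend on $p\in E$. Thus (8) holds.

*The set $K$.* Let $E=K$ and take any $w^1$ as above. Choose $\varepsilon$ so that $\mu_{[0,L]}(w^1,p,p')\le\varepsilon$ implies $\|p'-p\|<\delta$ for all $p,p'\in K$. Let $h(\tau,p)=\hat p(\tau T)$ in the steady regime $(w^1,p)$. This satisfies (8) because the observer is feasible and $\hat p(0)$ is fixed. Necessity in (b) follows. Since $\mathcal P_{D,L}\subset\mathcal W_D$, the set $K$ is contractible in case (a) too.

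*Arbitrary signals.* Let $E=\mathcal E(w,p_0)$. The compact sets $\{p'\in K:\mu_{[-j,0]}(w,p_0,p')\le1/j\}$ decrease to $E$. Fix $j$ for which this set lies in $\mathcal N_\delta(E)$. Let $w'$ be a member of some $\mathcal W_D$ that equals $w$ on $(-\infty,0]$ and $w^*(\cdot-1)$ on $[1,2]$. Put $L=j+2$. Choose $\varepsilon\le1/j$ so that $\mu_{[1,2]}(w',p,p')\le\varepsilon$ implies $\|p'-p\|<\delta$ on $K\times K$.

Take an $(\varepsilon,L)$-accurate observer, and let $h(\tau,p)=\hat p(T+2\tau)$ in the steady regime $(w'(\cdot-T),p)$. The record on $[0,T]$ is the same for all $p\in E$. For every $\tau$ the window in (6) contains $[T-j,T]$, and for $\tau=1$ it also contains $[T+1,T+2]$. This gives (8).

*Sufficiency.* We use the following lemma, which is proved in the Appendix. It places no restriction on the dimension of $X$ or of the sets $Z_j$.

**Lemma 1.** *Let $X$ and $K$ be compact metric spaces, and let $\chi\mapsto E(\chi)\subset K$, $\chi\in X$, have nonempty values and a closed graph. Suppose that*

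1. *every $E(\chi)$ has arbitrarily small contractible open neighbourhoods in $K$;*
2. *$X$ is a countable union of closed sets $Z_j$, and there are continuous maps $\rho_j:Z_j\to\mathbb R^{k_j}$ such that $\rho_j(\chi)=\rho_j(\chi')$ implies $E(\chi)=E(\chi')$.*

*Then every open set $O\subset X\times K$ containing the graph of $E$ contains the graph of a continuous map $\sigma:X\to K$.*

Let $\mathcal V$ be $\mathcal W_D$ or $\mathcal P_{D,L}$. Let $X$ be the set of past records

$$\chi=(w,\bar v(\cdot,w,p))|_{(-\infty,0]},\qquad (w,p)\in\mathcal V\times K,$$

with uniform convergence on bounded intervals. It is a continuous image of $\mathcal V\times K$, so it is compact and metrizable.

The record $\chi$ determines $w(t)$ and $\Phi(t,w,p)$ for $t\le0$. Hence it determines $Jw(t)$, $H(Jw(t),p)$ and $\eta(t,w,p,p')$ for $t\le0$. These are continuous in $(t,\chi,p')$, because a continuous surjection of compact metric spaces is a quotient map. Therefore $E(\chi)=\mathcal E(w,p)$ is well defined and has a closed graph. The graph lies in the open set

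$$O=\{(\chi,p'):\ \mu_{[-L,0]}(w,p,p')<\varepsilon\}. \tag{9}$$

Condition 1 of the lemma follows from F2. To check condition 2, take a dense sequence $t_1,t_2,\dots$ in $(-\infty,0]$ and put

$$g_i(\chi,p')=H(Jw(t_i),p')-H(Jw(t_i),p).$$

Let $Z_j$ be the closed set of all $\chi$ for which

$$\min\{1,|\eta(t,w,p,p')|\}^{\,j}\le j\sum_{i\le j}g_i(\chi,p')^2\qquad\forall\,t\le0,\ p'\in K. \tag{10}$$

Fix $\chi\in X$. By (5) and F1, $E(\chi)$ is the zero set in $K$ of $\sum_{i\le j_0}g_i^2$ for some $j_0$. By F3, this sum is at least $c\,\mathrm{dist}(p',E(\chi))^k$. On the other hand, $\Phi$ is Lipschitz in the parameter, uniformly in $t$, so $|\eta|\le c'\,\mathrm{dist}(p',E(\chi))$. Thus (10) holds for all large $j$, and the sets $Z_j$ cover $X$.

On $Z_j$, inequality (10) gives $E(\chi)=\{p'\in K:g_1=\dots=g_j=0\}$. This set is determined by the finite-dimensional vector

$$\rho_j(\chi)=\big(Jw(t_i),\,H(Jw(t_i),p)\big)_{i\le j}.$$

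Lemma 1 now provides a continuous $\sigma:X\to K$ with graph in $O$.

The functionals $\bar q_k(\chi)=\int_{-\infty}^0e^{ks}\chi(s)\,ds$, $k\ge1$, are continuous on $X$. They separate points, since the substitution $\tau=e^s$ turns them into the moments of a bounded function on $(0,1]$. By the Stone–Weierstrass theorem, $\sigma$ is a uniform limit of maps $P\circ\bar q$, where $\bar q=(\bar q_1,\dots,\bar q_N)$ and $P$ is polynomial. By F2 there is a retraction $r:\mathbb R^d\to K$, and $r\circ\sigma=\sigma$. Hence there are $N$, $P$ and $\delta>0$ such that

$$\|q-\bar q(\chi)\|<\delta\ \Longrightarrow\ (\chi,r(P(q)))\in O. \tag{11}$$

Finally, consider a solution of (2), (7) with $w\in\mathcal V$, and let $\chi_t\in X$ be the past record of $(w(t+\cdot),p)$. The difference $q_k(t)-\bar q_k(\chi_t)$ has a uniformly bounded initial value and satisfies $\dot e=-ke+\mathrm{col}(0,v-\bar v)$. By (4), $\|q(t)-\bar q(\chi_t)\|<\delta$ for $t\ge T$ and $\Delta_\xi\le\Delta$, with $T$ and $\Delta$ independent of $w$ and $p$. Now (11) gives (6). $\square$

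In one useful case the contractibility condition reduces to connectedness. Let $n=1$, and suppose that an input $a$ can switch the nonlinearity off:

$$w=(\omega,a)\in W'\times[0,1],\qquad F(w,p)=a\,f(\omega,p). \tag{12}$$

For a finite, possibly empty, set $S\subset W'$ and $p\in K$, put

$$K(S,p)=\{p'\in K:\ f(\omega,p')=f(\omega,p)\ \ \forall\,\omega\in S\}.$$

**Theorem 2.** *For (12), under Assumptions 1 and 2, the observers of Theorem 1(a) exist if and only if all the sets $K(S,p)$ are connected. The same holds for the observers of Theorem 1(b).*

*Proof of Theorem 2.* By F1, every set (5) is of the form $K(S,p)$. Conversely, $K(S,p)=\mathcal E(w,p)$ for a smooth periodic $w$ that applies a pulse of $a$ at each point of $S$ and moves $\omega$ only while $a=0$. It remains to show that if all these sets are connected, then they are all contractible.

By F1 the family has no infinite strictly decreasing chain. So if the claim fails, there is a minimal non-contractible member $V=K(S,p)$. It has more than one point, so by Assumption 2 some $f(\omega,\cdot)$ is not constant on it. This function maps $V$ onto a closed interval. Its fibres $K(S\cup\{\omega\},p')$, $p'\in V$, are proper subsets of $V$ and are therefore contractible.

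A continuous surjection between connected compact polyhedra whose fibres are contractible polyhedra is a homotopy equivalence (Smale, 1957). By F2 this applies here, so $V$ is contractible, a contradiction. $\square$

The condition holds, for instance, if any two points of $K$ are joined by a path in $K$ along which every $f(\omega,\cdot)$ is monotone.

We now return to (1), viewed as a case of (2) with $n=1$, $p=\theta\in\mathbb R^m$, $|y|\le1$ and $\|u\|\le1$. Assumption 2 holds, and $\eta=u^T(\theta'-\theta)$. Put

$$d_K=\max_{\bar\theta\in\mathrm{conv}\,K}\mathrm{dist}(\bar\theta,K).$$

**Theorem 3.** *Consider (1) with $K$ as in Assumption 1.*

*(a) The observers of either part of Theorem 1 exist if and only if $K$ is convex.*

*(b) Let $K$ be connected. For every continuous observer, feasible or not, and every $t\ge0$, there is a steady regime with $y\equiv0$, constant $u$ and $\theta\in K$ in which*

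$$|u^T(\hat\theta(t)-\theta)|+\mathrm{dist}(\hat\theta(t),K)\ge d_K. \tag{13}$$

*For no such $K$ can $d_K$ be replaced by a larger constant.*

*Proof of Theorem 3.* (a) The sets (5) are intersections of $K$ with affine subspaces, so they are convex if $K$ is. Conversely, let $\theta\ne\theta'$ be points of $K$, and take a periodic $u$ whose values span $(\theta'-\theta)^\perp$. Then $\mathcal E(w,\theta)$ is the intersection of $K$ with the line through $\theta$ and $\theta'$. If it is connected, it contains the segment between them.

(b) Let $\bar\theta$ attain $d_K$. For each $u$, the set $u^TK$ is an interval, so it contains $u^T\bar\theta$. The constant record $(y,u,v)=(0,u,-u^T\bar\theta)$ is therefore produced by some $\theta\in K$. Let $e(u)=\hat\theta(t)-\bar\theta$ for this record. The map $e$ is continuous on the unit ball.

Either $e$ has a zero, or $e/\|e\|$ has a fixed point by Brouwer's theorem. In both cases some $u$ satisfies $u^Te(u)=\|e(u)\|$. For this $u$ the left-hand side of (13) equals

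$$\|\hat\theta(t)-\bar\theta\|+\mathrm{dist}(\hat\theta(t),K)\ge d_K.$$

For sharpness, take the law $\dot{\hat\theta}=-u(u^T\hat\theta+v)$ with projection onto $\mathrm{conv}\,K$. The second term of (13) is at most $d_K$. In the regimes considered, the first term is non-increasing, and its square is at most $-\frac12\frac d{dt}\|\hat\theta-\theta\|^2$. It is therefore at most $\mathrm{diam}\,K/\sqrt{2t}$. $\square$

When one observer is not enough, several can be run in parallel. Call a finite collection of feasible continuous observers an *$(\varepsilon,L)$-accurate bank* if Definition 2 holds with the inequality in (6) required, at each $t\ge T$, of at least one member. With one estimator per convex piece, the size of the bank depends on $K$. With a fixed grid of candidates, it grows as $\varepsilon\to0$. Neither dependence is necessary.

**Theorem 4.** *Consider (1).*

*(a) For every connected $K\subset\mathbb R^m$ as in Assumption 1 and all $\varepsilon,L,D>0$, there is an $(\varepsilon,L)$-accurate bank on $\mathcal W_D$ with $(m+1)(m+2)/2$ members. On the subclass of signals with $\int_{t-L}^tuu^Tds\ge\mu_0I$ for all $t$, where $\mu_0>0$ is fixed, $m+1$ members suffice.*

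*(b) For every $m\ge2$ there are a contractible finite union of boxes $K\subset\mathbb R^m$ and $\varepsilon,L,D>0$ such that every $(\varepsilon,L)$-accurate bank on $\mathcal P_{D,L}$ has at least $\lfloor(m+1)^2/4\rfloor$ members.*

*Proof of Theorem 4.* (a) Take $X$, $E$ and $O$ from the proof of Theorem 1. Put $R=\int_{-L}^0uu^Tds$, so that $R\theta=\int_{-L}^0u\Phi\,ds$. Then $\rho(\chi)=(R,R\theta)$ is a continuous map from $X$ to $\mathbb R^k$, where $k=m(m+3)/2$.

If $\rho(\chi)=\rho(\chi')$ and $\theta'\in E(\chi')$, then $R(\theta'-\theta)=0$, so $\theta'$ has zero misfit on $[-L,0]$ for the record $\chi$. By compactness there is $\delta>0$ such that

$$\|\rho(\chi)-\rho(\chi')\|<\delta,\quad\theta'\in E(\chi')\ \Longrightarrow\ (\chi,\theta')\in O.$$

Cover $\rho(X)$ by $k+1$ finite families, each consisting of pairwise disjoint closed cubes of diameter less than $\delta$. To obtain them, shift a fine grid along the diagonal by multiples of $1/(k+1)$ of its mesh, and shrink the cubes slightly. Each of the $k$ coordinates of a point is close to a wall for at most one shift, so the point is covered.

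For each cube $Q$ meeting $\rho(X)$, choose $\chi_Q\in\rho^{-1}(Q)$ and $\theta_Q\in E(\chi_Q)$. By F2, $K$ is path connected, so there is a continuous $\gamma:\mathbb R\to K$ with $\gamma(s_Q)=\theta_Q$ for suitable $s_Q$. By Tietze's theorem there is a continuous $\sigma_i:X\to\mathbb R$ that equals $s_Q$ on $\rho^{-1}(Q)$ for each $Q$ in the $i$th family. For every $\chi$, at least one pair $(\chi,\gamma(\sigma_i(\chi)))$ lies in $O$.

Approximate each $\sigma_i$ by a polynomial $P_i$ in $\bar q$. The last step of the proof of Theorem 1 shows that the $k+1$ estimates $\gamma(P_i(q))$ form an accurate bank. On the persistently exciting subclass, use $\rho(\chi)=\theta=R^{-1}(R\theta)$ and $k=m$.

(b) Let $l=\lfloor m/2\rfloor$ and $\nu=(l+1)(m-l)=\lfloor(m+1)^2/4\rfloor$. Write $\theta=(\alpha,\zeta)\in\mathbb R^l\times\mathbb R^{m-l}$. Choose $\nu$ distinct points $\alpha_{ij}\in[0,1]^l$, $0\le i\le l$, $1\le j\le m-l$, such that $\alpha_{0j},\dots,\alpha_{lj}$ are affinely independent for each $j$.

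Let $\Sigma$ be the simplex of arrays $c=(c_{ij})$ with $c_{ij}\ge0$ and $\sum c_{ij}=1$. For $c\in\Sigma$, let $\ell_j^c$ be the affine function on $\mathbb R^l$ with $\ell_j^c(\alpha_{ij})=c_{ij}$, and put

$$\Gamma_c=\{(\alpha,\zeta):\ \zeta_j=\ell^c_j(\alpha)\ \ \forall j\}.$$

Fix $M>\max|\ell_j^c(\alpha)|$, where the maximum is over $j$, $c\in\Sigma$ and $\alpha\in[0,1]^l$. Let $K$ be the union of

$$K_0=[0,1]^l\times\{(M,\dots,M)\},\qquad K_{ij}=\{\alpha_{ij}\}\times\{\zeta\in[-M,M]^{m-l}:\zeta_j\ge1/\nu\}.$$

The boxes $K_{ij}$ are disjoint and each meets $K_0$ in one point, so $K$ is contractible. The subspace $\Gamma_c$ misses $K_0$, and it meets $K_{ij}$ exactly when $c_{ij}\ge1/\nu$. In particular, it always meets $K$.

Let $n_j^c$ be the gradient of $\zeta_j-\ell_j^c(\alpha)$. Take $y\equiv0$, $L=2\pi$ and $u_c(t)=\epsilon_0\sum_jn_j^c\sin jt$, with $\epsilon_0>0$ so small that $\|u_c\|\le1$. These signals lie in one class $\mathcal P_{D,L}$. All $\theta\in\Gamma_c\cap K$ produce the same steady record, and this record is continuous in $c$. The misfit of a point $(\alpha,\zeta)$ is

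$$\epsilon_0\max_t\Big|\sum_j\big(\zeta_j-\ell_j^c(\alpha)\big)\sin jt\Big|,$$

which vanishes only on $\Gamma_c$. By compactness, there is $\varepsilon>0$ such that the misfit exceeds $\varepsilon$ on $K_0$ for all $c$, and on $K_{ij}$ whenever $c_{ij}=0$.

Given an accurate bank, let $\Sigma_{ij}$ be the set of $c$ for which some member, at time $T$, lies in $K_{ij}$ and has misfit at most $\varepsilon$. These closed sets cover $\Sigma$, and $\Sigma_{ij}$ misses the face $c_{ij}=0$. By the lemma of Knaster et al. (1929), such sets have a common point. At that point each of the $\nu$ disjoint boxes contains the estimate of some member. $\square$

## 5. Example

Consider the model of Rowat and Selverston (1993) in the coordinates of Tyukin et al. (2014), with an added input $Bv$, $B=\mathrm{col}(1,1)$:

$$F_1=\theta_1y+\theta_2\tanh\lambda y,\qquad F_2=\theta_3y+\theta_4\tanh\lambda y.$$

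Let $W=[-y_{\max},y_{\max}]$, and let $\theta_2,\theta_4,\lambda>0>\theta_3$ on $\Omega$. Here $H=\partial_yF_1\,\dot y+F_2$. The Jacobian at the origin has trace $\theta_1+\theta_2\lambda$ and determinant $-(\theta_3+\theta_4\lambda)$.

A non-constant periodic $y$ crosses almost every value in its range with both a positive and a negative velocity. It therefore determines $\partial_yF_1$ and $F_2$ at these values, and by analyticity everywhere. The functions $y$, $\tanh\lambda y$ and $\tanh\lambda'y$ are linearly independent for distinct positive $\lambda,\lambda'$. Hence $\mathcal E(y,p)=\{p\}$, and Assumption 2 holds.

For $y\equiv0$ we have $\mathcal E=K$. For $y\equiv y_0\ne0$, the set $\mathcal E$ is a level set in $K$ of

$$\theta_3+\theta_4S(\lambda),\qquad S(\lambda)=\tanh(\lambda y_0)/y_0. \tag{14}$$

**Three equilibria and a saddle at the origin.** This is the prior information used by Tyukin et al. (2014). With a margin $c>0$ it reads

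$$K=\{p\in\Omega:\ \theta_3+\theta_4\lambda\ge c\},$$

which we assume to be nonempty. Moving $\theta_3,\theta_4,\lambda$ to their upper bounds deforms $K$ onto a rectangle, so $K$ is contractible.

On a level set of (14), eliminate $\theta_3$. The parameters $\theta_1,\theta_2$ are free, and the remaining conditions have the form

$$\max\Big\{\theta_{4,\min},\ \frac{k_1}{S},\ \frac{k_2}{\lambda-S}\Big\}\le\theta_4\le\min\Big\{\theta_{4,\max},\ \frac{k_3}{S}\Big\}$$

with constants $k_i$. The functions $S$, $\lambda-S$ and $(\lambda-S)/S$ are positive and increasing. So each of the six comparisons between a lower and an upper bound holds on an interval of $\lambda$. The level set is thus the product of a rectangle and the region between two continuous graphs over an interval, and it is contractible. By Theorem 1(b), feasible observers of every accuracy exist on periodic regimes.

**Real eigenvalues only.** Now let

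$$K=\{p\in\Omega:\ (\theta_1+\theta_2\lambda)^2+4(\theta_3+\theta_4\lambda)\ge0\}.$$

Suppose that $K$ contains two points that differ only in $\theta_1,\theta_2$ and make the origin a stable and an unstable node, respectively. They lie in the same level set of (14).

As $y_0\to0$, $S(\lambda)\to\lambda$ uniformly. For small $y_0$ the determinant is therefore positive on this whole level set, and the constraint prevents the trace from vanishing there. The level set is disconnected. Hence feasible continuous observers of every accuracy do not exist, even on periodic regimes.

**Transients.** Let $K$ be any compact semianalytic set with nonempty interior, for instance $\Omega$ itself. For $p,p'\in K$ put

$$\phi=\partial_yF_1(\cdot,p')-\partial_yF_1(\cdot,p),\qquad \psi=F_2(\cdot,p')-F_2(\cdot,p).$$

Choose $p,p'$ with $\lambda\ne\lambda'$ and $\phi(0)\,\partial_y\psi(0)<0$. The origin is a repelling equilibrium of $\dot y=-\psi(y)/\phi(y)$. A small non-constant solution on $(-\infty,0]$ extends to a member of some $\mathcal W_D$, and $p'\in\mathcal E(y,p)$.

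Let $p_*\in\mathcal E(y,p)$, and define $\phi_*,\psi_*$ with $p_*$ in place of $p'$. Then $\phi_*\psi=\psi_*\phi$ on an interval, and hence as meromorphic functions. For all but countably many $\lambda_*$, the point $i\pi/(2\lambda_*)$ is neither a zero of $\psi$ nor a pole of $\tanh\lambda y$ or $\tanh\lambda'y$. At such a point the left-hand side has a double pole and the right-hand side at most a simple one, which is impossible.

So the coordinate $\lambda$ takes at least two, and at most countably many, values on $\mathcal E(y,p)$. This set is disconnected. By Theorem 1(a), there are $\varepsilon,L,D$ for which no feasible continuous observer is accurate on $\mathcal W_D$.

## 6. Conclusion

Under Assumptions 1 and 2, always feasible continuous observers of every accuracy, with a uniform settling time, exist exactly when the feasible set and all sets of indistinguishable feasible parameters are contractible. For (1) this means convexity, and for connected feasible sets the worst-case number of parallel estimates is of order $m^2$.

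The sufficiency proof gives no bound on the order of (7) or on the degree of $P$. The necessity proof uses the input $v$, and it does not exclude switching or non-uniformly convergent observers. The exact number in Theorem 4 remains open.

## Appendix

*Proof of Lemma 1.* Consider finite ordered lists of pairs $(X_\alpha,U_\alpha)$, where $X_\alpha\subset X$ is open and $U_\alpha\subset K$ is open and contractible. Call a list *admissible* if

$$X_\alpha\times U_\alpha\subset O,\qquad E(\chi)\subset U_\alpha\quad\forall\,\chi\in\overline{X_\alpha}, \tag{15}$$

$$\alpha<\beta,\quad X_\alpha\cap X_\beta\ne\emptyset\ \Longrightarrow\ U_\beta\subset U_\alpha. \tag{16}$$

Let $Z\subset X$ be nonempty and closed, and let $\rho:Z\to\mathbb R^k$ be a continuous map on whose fibres $E$ is constant. We claim that any admissible list can be extended, by appending finitely many pairs, to an admissible list whose sets $X_\alpha$ cover $Z$. The proof is by induction on $k$.

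The graph of $E$ is compact. Together with (15), this gives $\delta>0$ such that

$$\mathcal N_\delta(\chi)\times\mathcal N_\delta(E(\chi))\subset O\qquad\forall\,\chi\in X, \tag{17}$$

and, for each pair already in the list,

$$\mathrm{dist}(\chi,X_\alpha)<\delta\ \Longrightarrow\ \mathcal N_\delta(E(\chi))\subset U_\alpha. \tag{18}$$

For $c\in\rho(Z)$, let $Z^c\subset Z$ be the fibre over $c$, and let $E^c$ be the value of $E$ on it. Choose a contractible open set $U^c$ with $E^c\subset U^c\subset\mathcal N_\delta(E^c)$. The set

$$V^c=\{\chi\in\mathcal N_\delta(Z^c):\ E(\chi)\subset U^c\}$$

contains $Z^c$, and it is open because the graph of $E$ is compact.

Extend $\rho$ continuously to $X$. For each open cube $Q$ of the grid of mesh $\kappa$ in $\mathbb R^k$, put

$$X_Q=\rho^{-1}(Q)\cap\mathcal N_\kappa(Z).$$

For $k=0$ there is a single cube, namely a point. The sets $X_Q$ are open and pairwise disjoint, and only finitely many are nonempty.

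For small $\kappa$, the closure of each nonempty $X_Q$ lies in some $V^c$. Otherwise there would be offending cubes $Q_i$ with meshes tending to zero. After passing to a subsequence, they shrink to a point $c\in\rho(Z)$. Points of $\overline{X_{Q_i}}\setminus V^c$ then accumulate at a point of $Z^c$, which contradicts the openness of $V^c$.

Fix such a $\kappa$, and append the pairs $(X_Q,U^c)$ with the corresponding $c$. The second part of (15) holds by the definition of $V^c$. Each $\chi\in X_Q$ is within $\delta$ of some $\chi'\in Z^c$, and $U^c\subset\mathcal N_\delta(E(\chi'))$. Applying (17) at $\chi'$ gives the first part of (15). If $\chi$ also lies in an earlier $X_\alpha$, then (18) at $\chi'$ gives $U^c\subset U_\alpha$. The new sets are disjoint, so (16) holds.

If $k=0$, the set $Z$ is now covered. Otherwise its uncovered part lies in finitely many closed sets $Z\cap\rho^{-1}(\Pi)$, where $\Pi$ is a hyperplane of the grid. The induction hypothesis applies to each of them in turn, and the claim follows.

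Start from the empty list and apply the claim to $Z_1,Z_2,\dots$ successively. The resulting open sets cover $X$. Since $X$ is compact, some finite admissible list already covers it.

Let $\mathcal S$ be the nerve of this cover. Its simplices are the index sets $I$ with $\bigcap_{\alpha\in I}X_\alpha\ne\emptyset$. By (16), $U_{\min I'}\subset U_{\min I}$ for every face $I'$ of $I$. Construct a continuous $\varphi:\mathcal S\to K$ that maps each simplex $I$ into $U_{\min I}$, by induction on the dimension of $I$. Send each vertex $\alpha$ to a point of $U_\alpha$. At each later step the boundary of $I$ is already mapped into the contractible set $U_{\min I}$, so the map extends over $I$.

A partition of unity subordinate to the cover defines a continuous map $\iota:X\to\mathcal S$. Put $\sigma=\varphi\circ\iota$. If $I$ is the smallest simplex containing $\iota(\chi)$, then $\chi\in X_{\min I}$ and $\sigma(\chi)\in U_{\min I}$. By (15), $(\chi,\sigma(\chi))\in O$. $\square$
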